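# Lower Bounds on Error Amplification with Partial Support and Signal Value Knowledge, and Two Regimes in Which Regularized Modified BPDN Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector of length $m$ is to be recovered from $n$ linear measurements, given a set $T$ of at most $t$ indices that misses at most $d$ of its nonzero entries, and an estimate of its values on $T$. Lu and Vaswani proposed regularized modified BPDN (reg-mod-BPDN) for this problem. Their error bound contains a multiple of the error of the value estimate. We ask how small this multiple can be when one matrix must serve all sets $T$ and all signals.

For $n\le t/2$, we prove that every matrix and every decoder amplify the prior error by at least a constant times $\sqrt{(t/n)\log\min(d,m/t)}$ in the worst case, even without noise. The classical bound is $\sqrt{t/n}$. Still for $n\le t/2$, we determine the optimal amplification up to constants in two regimes. It is $\sqrt{(t/n)\log(em/t)}$ if $d$ is at least a fixed power of $m/t$ and $n\gtrsim d\log(em/d)$. It is $\sqrt{dt/n}$ if $d\le\log^{1/4}(m/t)$, $n\gtrsim d^2$ and $m$ is polynomial in $n$. Reg-mod-BPDN attains both orders with suitable matrices and parameters. We also give the corresponding results for noisy measurements.

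**Index Terms:** compressive sensing, partially known support, modified-CS, minimax lower bounds, instance optimality

## I. Introduction

This work concerns the recovery of a sparse vector $x\in\mathbb R^m$ from
$$y=Ax+w,\qquad A\in\mathbb R^{n\times m},$$
with the two kinds of side information considered by Lu and Vaswani [1]. The first is a support estimate $T$. The second is an estimate $\hat\mu_T$ of $x_T$. The nonzero entries of $x$ outside $T$ form the set of *misses*, $\Delta$.

If $|T|\le t$ and $|\Delta|\le d$, then $t+2d$ noise-free measurements determine $x$ without any value estimate [2]. The value estimate therefore matters most when fewer measurements are available. The error bounds of [1] can apply even when $n<t$, and they contain a term $g_1\|x_T-\hat\mu_T\|_2$. We study how far $g_1$ can be reduced by changing the analysis, the algorithm or the matrix.

Our contributions are as follows.

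1. We prove a lower bound for all matrices and all decoders (Theorem 1). When $n\le t/2$, it exceeds the classical bound $\sqrt{t/n}$ by a factor that tends to infinity with $\min(d,m/t)$. Thus, if $d$ and $m/t$ both grow, value knowledge cannot bring $n$ down to $t/2$ with bounded worst-case amplification.
2. We show that reg-mod-BPDN attains this bound up to constants in two regimes (Corollary 1). With many misses it does so on Gaussian matrices, and a logarithmic factor is unavoidable. With few misses and $m$ polynomial in $n$, it does so on algebraic matrices, and $d$ replaces the logarithm.
3. We compare the optimum with the coefficient in [1], which contains a factor $\sqrt{|\Delta|}$ (Sec. V). In the second regime no method can remove this factor. In the first it can be replaced by $\sqrt{\log(em/t)}$, and by nothing of smaller order.

### A. Notations and Problem Definition

We write $'$ for transpose, $A_i$ for the $i$-th column of $A$, and $A_T$, $b_T$ for restrictions to $T$. The number of nonzero entries of $b$ is $\|b\|_0$, and $e_i$ is a standard basis vector. Logarithms are natural. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge1$ and $1\le t,d\le m$.

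An *instance with error levels* $\epsilon>0$, $\eta\ge0$ consists of a set $T$, a vector $\hat\mu$ supported on $T$, a signal $x$ and a noise vector $w$ such that
$$|T|\le t,\qquad \|x_{T^c}\|_0\le d,\qquad \|x_T-\hat\mu_T\|_2\le\epsilon,\qquad \|w\|_2\le\eta .$$
A *decoder* is any map from $(A,y,T,\hat\mu,\epsilon,\eta)$ to an estimate $\hat x$. There is no limit on its running time.

We say that $A$ *achieves the gains* $(g_1,g_2)$ if some decoder satisfies
$$\|\hat x-x\|_2\le g_1\epsilon+g_2\eta\tag{1}$$
for all error levels and all instances. It achieves the *noise-free gain* $g_1$ if this holds whenever $\eta=0$. For given $n,m,t,d$, define:

- $G_0$, the infimum of the noise-free gain over all $n\times m$ matrices;
- $G$, the infimum of $g_1+g_2$ over all $n\times m$ matrices whose columns have norm at most one.

Without a normalization, $g_2$ could be made small by rescaling $A$. Clearly $G_0\le G$.

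### B. Related Work

Recovery with a partly known support was analyzed in [2]–[4] under restricted isometry conditions. Value knowledge was added through a quadratic penalty in [1] and through a box constraint in [5]. These papers give guarantees for particular programs.

The closest lower bound is that of Cohen, Dahmen and DeVore [6]. They showed that an $\ell_2/\ell_2$ instance optimality constant on $\mathbb R^m$ is at least of order $\sqrt{m/n}$. Applied to $t+1$ columns, their argument gives $G_0\gtrsim\sqrt{t/n}$ for $n\le t/2$. Bourrier et al. [7] extended it to general signal models. We know of no stronger published bound for the present problem when $d$ is much smaller than $n/\log m$. That argument uses a single miss, and Theorem 2 shows that a single miss cannot give more when $m$ is polynomial in $n$.

Several other lower bounds contain logarithms, but they do not supply the one needed here.

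- The theorem of Garnaev and Gluskin [8] (see also [9]) gives a null vector with $\|h\|_2\gtrsim\sqrt{\log(em/n)/n}\,\|h\|_1$ for $\log m\le n<m$. Its energy may be spread over about $n/\log(em/n)$ entries, while we need energy on only $d$ entries.
- Nelson, Nguyen and Woodruff [10] showed that uniform $(1+\varepsilon)$-approximate $\ell_1/\ell_1$ recovery of order $k$ needs $\Omega(k/\varepsilon^2+(k/\varepsilon)\log(\varepsilon m/k))$ measurements. The spectral term and the logarithmic term are added. In our bound they are multiplied.
- Alon's rank bound [11] improves the spectral bound for a single coordinate, but only by a constant factor when $m$ is polynomial in $n$.
- The minimax bound of Candès and Davenport [12] concerns Gaussian noise. Our logarithm is present when $w=0$.

The tools that we borrow are credited in Secs. III-C and IV.

### C. Paper Organization

Sec. II recalls reg-mod-BPDN and discusses the model. Sec. III gives the lower bound and outlines its proof. Sec. IV gives the upper bounds and the optimal orders. Sec. V compares them with [1], and Sec. VI concludes. The proofs are in the Appendix.

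## II. Regularized Modified BPDN

For $\gamma,\lambda>0$, reg-mod-BPDN [1] returns a minimizer of
$$L(b)=\gamma\|b_{T^c}\|_1+\tfrac12\|y-Ab\|_2^2+\tfrac{\lambda}{2}\|b_T-\hat\mu_T\|_2^2 .\tag{2}$$
A minimizer exists because $L$ is coercive. Our upper bounds hold for every minimizer.

### A. Limitations and Assumptions

Guarantee (1) is uniform, so $T$ and the prior error may depend on $A$. Such dependence arises in recursive reconstruction with a fixed matrix, where both come from earlier measurements taken with $A$. If $T$ is independent of $A$, smaller gains are possible (Remark 1).

In [1] the prior error is assumed to be small relative to the signal, and $T$ is assumed to contain few zeros of $x$. These assumptions do not affect the lower bound. Our hard instances have the form $x=\hat\mu\pm h$, and the entries of $\hat\mu_T$ may be as large as we like.

## III. Lower Bounding the Reconstruction Error

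### A. Definitions

For $v\in\mathbb R^m$ let
$$\|v\|_*=\|v\|_1+\sqrt t\,\|v\|_2 .$$
This norm is comparable to $\|v\|_1$ when $v$ is spread evenly over at least $t$ entries. Define
$$\rho(A)=\sup\left\{\frac{\|u\|_2}{\|v\|_*}:\ Au=Av,\ \ 1\le\|u\|_0\le d\right\},\tag{3}$$
where the ratio is infinite if $v=0$. A large $\rho(A)$ means that a few large misses produce the same measurements as a small, widely spread perturbation. Finally, let
$$\Lambda=\max\Big\{1,\ \ \log\min\big(d,\tfrac mt\big),\ \ \min\big(d,\log^{1/4}\tfrac mt\big)\Big\}.\tag{4}$$

### B. The Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $A\in\mathbb R^{n\times m}$.*

1. *If $n<t$ and $A$ achieves the noise-free gain $g_1$, then*
$$g_1\ge c\sqrt{\frac{t-n}{n}\,\Lambda}.$$
2. *If the columns of $A$ have norm at most one and $A$ achieves the gains $(g_1,g_2)$, then*
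$$g_1+g_2\ge c\Big(1+\sqrt{\frac tn\,\Lambda}\Big).$$

Part 1 makes no assumption on the entries of the matrix. It gives $G_0\gtrsim\sqrt{\log\min(d,m/t)}$ at $n=\lfloor t/2\rfloor$, whereas $G_0=0$ at $n=t+2d$. Part 2 shows that, with noise, the gains remain large well beyond $n=t+2d$. Bounded gains require $n\gtrsim t\Lambda$.

### C. Proof Outline

1. We reduce the theorem to the estimate $\rho(A)\gtrsim\sqrt{\Lambda/n}$ (Lemma 1). The vector $v$ in (3) is replaced by one with at most $t$ nonzero entries, which supply the set $T$. Without noise we pass to a vertex of a polytope, as in Carathéodory's theorem. With noise we use Maurey's sampling argument [13].

2. We prove $\rho(A)\gtrsim\sqrt{\log\min(d,m/t)/n}$ (Lemma 2). The pair $(u,v)$ is built one miss at a time. Each new miss is matched by multiplying the current weights by an affine function of the columns, as in localization by linear tilts [14], [15]. Apart from a negligible term, such a step increases the $\ell_1$ norm only where a weight changes sign. The main observation is that this loss, divided by the squared step size, has a bounded integral over all logarithmic scales of the step size. A budget of $k$ misses lets us choose among about $\log k$ scales, and at one of them the loss is smaller by the factor $\log k$.

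3. We prove $\rho(A)\gtrsim\sqrt{k/n}$ for $k\le d$ with $k^4\lesssim\log(m/t)$ (Lemma 3). Minimizing a penalized log-determinant gives a distribution on the columns whose second moment matrix is stable under reweighting. A variant of the classical Riesz product [16] then matches $k$ misses at the $\ell_1$ cost of one.

## IV. Matching Bounds for Reg-mod-BPDN

The next result uses standard compressive sensing arguments [17]. It shows that Theorem 1 is attained by the algorithm of [1].

**Theorem 2.**

1. *Let $n\ge Cd\log(em/d)$, let $A$ have independent $\mathcal N(0,1/(4n))$ entries, and put $\beta=1+2\sqrt{t\log(em/t)/n}$. With probability at least $1-3e^{-n/64}$, the columns of $A$ have norm at most one and the following holds for all instances. If $\lambda>0$ lies between $\eta^2/\epsilon^2$ and $\beta^2$, and*
$$\gamma^2=\frac{\eta^2+\lambda\epsilon^2}{d\,(1+\beta^2/\lambda)},$$
*then reg-mod-BPDN satisfies $\|\hat x-x\|_2\le200(\beta\epsilon+\eta)$.*

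2. *Let $A$ have unit columns with $|A_i'A_j|\le\delta\le1/(16d)$ for $i\ne j$. Put $\sigma=\eta+(1+8\delta\sqrt{dt})\epsilon$. With $\lambda=t^2$ and $\gamma=\sigma/(2\sqrt d)$, reg-mod-BPDN satisfies $\|\hat x-x\|_2\le263\,\sigma$ for all instances.*

**Corollary 1 (optimal orders).** *Fix an integer $a\ge1$. Write $\asymp$ for equality up to factors that depend only on $a$.*

1. *If $d\ge(m/t)^{1/a}$ and $n\ge Cd\log(em/d)$, then*
$$G\asymp1+\sqrt{\frac{t\log(em/t)}{n}}.$$
2. *If $d\le\log^{1/4}(m/t)$, $m\le n^a$ and $n\ge(128ad)^2$, then*
$$G\asymp1+\sqrt{\frac{dt}{n}}.$$

*In both cases reg-mod-BPDN attains this order with a suitable matrix. If also $n\le t/2$, then $G_0\asymp G$.*

For example, part 1 applies for large $m$ whenever $d,n,t$ grow as fixed positive powers of $m$ and $n$ grows as a higher power than $d$.

**Remark 1 (the cost of serving every $T$).** The proof of Theorem 2(1) uses only $\beta\ge1$ and $\|A_T\|_2\le\beta$ for the set $T$ at hand. If $T$ is fixed before $A$ is drawn, one may take $\beta=1+\sqrt{t/n}$. The logarithm in Corollary 1(1) is therefore the cost of using one matrix for all $T$, and no design avoids it.

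## V. Comparison with the Bound of Lu and Vaswani

The unconditional bounds of [1] are obtained by minimizing the bound of [1, Corollary 3] over subsets $\tilde\Delta\subseteq\Delta$. A proper subset leaves a term of size at least $\|x_{\Delta\setminus\tilde\Delta}\|_2$, so only $\tilde\Delta=\Delta$ can give a guarantee of the form (1).

Let $Q$ be $A_{T\cup\Delta}'A_{T\cup\Delta}$ with $\lambda$ added to the diagonal entries indexed by $T$. Let $M=I-A_T(A_T'A_T+\lambda I)^{-1}A_T'$. The coefficient of the prior error in [1] is then
$$g_1^{\rm LV}=\lambda\|Q^{-1}\|_2\left(1+\frac{\sqrt{|\Delta|}\;f_1\,\max_{i\notin T\cup\Delta}\|A_i'A_{T\cup\Delta}\|_2}{ERC}\right).\tag{5}$$
The range of the maximum is the one used in the proof of that corollary. Of the remaining quantities, we need only $f_1\ge\|(A_\Delta'MA_\Delta)^{-1}\|_2$ and $ERC\le1$. The bound applies when $Q$ is invertible and $ERC>0$.

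**Proposition 1.** *Let $A$ have unit columns, with $n<t$ and $m>t+d$. There are disjoint sets with $|T|=t$ and $|\Delta|=d$ such that*
$$g_1^{\rm LV}\ge1+\sqrt{d(t-n)/n}$$
*for every $\lambda$ at which (5) applies.*

The table gives the worst-case orders for $n\le t/2$, under the hypotheses of Corollary 1.

| | Few misses (part 2) | Many misses (part 1) |
|---|---|---|
| Lower bound from [6] | $\sqrt{t/n}$ | $\sqrt{t/n}$ |
| Coefficient in [1] | at least $\sqrt{dt/n}$ | at least $\sqrt{dt/n}$ |
| Optimal gain | $\sqrt{dt/n}$ | $\sqrt{t\log(em/t)/n}$ |

This comparison concerns worst-case orders only. The bounds of [1] can also be evaluated for an individual matrix and signal, which Theorem 2(1) does not provide.

## VI. Conclusions and Future Work

We bounded from below the amplification of an erroneous value estimate, for every matrix and decoder. In the two regimes of Corollary 1 the bound has the optimal order, and reg-mod-BPDN attains it.

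Two gaps remain. We have not determined the order when $d$ is much larger than $\log^{1/4}(m/t)$ but smaller than every fixed power of $m/t$. For polynomial $m$, Theorem 2 suggests that $\Lambda$ can be replaced by $\min(d,\log(em/t))$, but we have not proved this. Also, the noise-free bound weakens as $n$ approaches $t$, and we do not know how $G_0$ falls to zero as $n$ increases to $t+2d$. Our constants are not optimized and are not meant to predict errors at the problem sizes simulated in [1].

## Appendix

### A. Proof of Theorem 1

We use three lemmas, which are proved in Appendix D.

**Lemma 1.** *Every $A$ has $\rho(A)\ge1/(2\sqrt n)$. Under the hypotheses of Theorem 1(1),*
$$g_1\ge\tfrac12\sqrt{t-n}\,\rho(A).$$
*Under the hypotheses of Theorem 1(2),*
$$g_1+g_2\ge\max\{1,\tfrac18\sqrt t\,\rho(A)\}.$$

**Lemma 2.** *Let $k=\min(d,\lfloor m/t\rfloor)$. Every $A$ has $\rho(A)\ge\frac1{48}\sqrt{(\log k)/n}$.*

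**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $k$ is an integer with $2\le k\le d$ and $C_0k^4\le\log(m/t)$, then every $A$ has $\rho(A)\ge\frac1{51}\sqrt{k/n}$.*

Apply Lemma 3 with the largest allowed $k$, if there is one. Together with Lemma 2 and the first statement of Lemma 1, this gives $\rho(A)\ge c\sqrt{\Lambda/n}$. The other two statements of Lemma 1 now give the theorem. ∎

### B. Proof of Theorem 2 and Corollary 1

We will verify that both types of matrix satisfy
$$\|z\|_2\le4\|Az\|_2+\frac{\|z\|_1}{4\sqrt d}\qquad\text{for all }z\in\mathbb R^m.\tag{6}$$
For $h\in\mathbb R^m$, let $h^\circ$ be $h$ with its entries on $T$ set to zero, and put
$$r=(\|Ah\|_2^2+\lambda\|h_T\|_2^2)^{1/2}.$$

**Lemma 4.** *Assume (6). Let $|\Delta|\le d$, $\Delta\cap T=\emptyset$, $\sigma,\kappa>0$ and $\gamma=\sigma/(\kappa\sqrt d)$. Suppose that $\|Ah^\circ\|_2\le\kappa r$, that $\|h_T\|_2\le\kappa r$, and that*
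$$\tfrac12r^2+\tfrac34\gamma\|h^\circ\|_1\le\sigma r+2\gamma\|h_\Delta\|_1.\tag{7}$$
*Then $\|h\|_2\le131\kappa\sigma$.*

*Proof.* By (6),
$$2\gamma\|h_\Delta\|_1\le2\gamma\sqrt d\,\|h^\circ\|_2\le8\sigma r+\tfrac12\gamma\|h^\circ\|_1.$$
Hence $\frac12r^2+\frac14\gamma\|h^\circ\|_1\le9\sigma r$. This gives $r\le18\sigma$ and $\gamma\|h^\circ\|_1\le162\sigma^2$. Using (6) again, $\|h^\circ\|_2\le(72+40.5)\kappa\sigma$. Also $\|h_T\|_2\le18\kappa\sigma$. ∎

In both parts below, $h_{T^c}=(\hat x-x)_{T^c}$, so
$$\|\hat x_{T^c}\|_1-\|x_{T^c}\|_1\ge\|h^\circ\|_1-2\|h_\Delta\|_1.\tag{8}$$

*1) Gaussian matrices.* For an $n\times s$ standard Gaussian matrix and $\tau\ge0$, each of the events
$$\sigma_{\max}>\sqrt n+\sqrt s+\tau,\qquad \sigma_{\min}<\sqrt n-\sqrt s-\tau$$
has probability at most $e^{-\tau^2/2}$ [18].

First take $s=\min(256d,m)$ and $\tau=\sqrt n/4$. For $C$ large enough, $s\log(em/s)\le n/64$. By a union bound, except with probability $2e^{-n/64}$,
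$$\tfrac14\|z\|_2\le\|Az\|_2\le\tfrac34\|z\|_2\qquad\text{whenever }\|z\|_0\le s.$$
In particular, the columns have norm at most one. Split an arbitrary $z$ into blocks $z^0,z^1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\sum_{l\ge1}\|z^l\|_2\le\|z\|_1/(16\sqrt d)$, the sum being empty if $s=m$. Moreover $\|z^0\|_2\le4\|Az\|_2+3\sum_{l\ge1}\|z^l\|_2$. This proves (6).

Next take $s=t$ and $\tau^2=n+2t\log(em/t)$. Except with probability $e^{-n/2}$, we get $\|A_T\|_2\le\beta$ for all $|T|\le t$.

Now put $h=\hat x-x$, $\sigma^2=\eta^2+\lambda\epsilon^2$ and $\kappa^2=1+\beta^2/\lambda$. Expanding $L(\hat x)\le L(x)$ and using (8) and Cauchy–Schwarz gives (7). Also
$$\|Ah^\circ\|_2\le\|Ah\|_2+\beta\|h_T\|_2\le\kappa r,\qquad \|h_T\|_2\le r/\sqrt\lambda\le\kappa r.$$
So Lemma 4 applies. Finally,
$$\kappa^2\sigma^2=\eta^2+\beta^2\epsilon^2+\lambda\epsilon^2+\beta^2\eta^2/\lambda\le2(\eta^2+\beta^2\epsilon^2)$$
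on the stated range of $\lambda$, because the expression is convex in $\lambda$ and obeys the bound at both ends. Since $131\sqrt2<200$, part 1 follows.

*2) Incoherent matrices.* The inequality $\|Az\|_2^2\ge\|z\|_2^2-\delta\|z\|_1^2$ gives (6). Let $b^*$ equal $\hat\mu$ on $T$ and $x$ on $T^c$. Put $h=\hat x-b^*$ and $e=x_T-\hat\mu_T$. From $L(\hat x)\le L(b^*)$ and (8),
$$\tfrac12r^2+\gamma\|h^\circ\|_1\le\langle w+A_Te,Ah\rangle+2\gamma\|h_\Delta\|_1.$$
We have $\|A_T\|_2^2\le t$, and $|A_i'A_Te|\le\delta\sqrt t\,\epsilon$ for $i\notin T$. Since $\lambda=t^2$, the inner product is at most
$$\eta\|Ah\|_2+t\epsilon\|h_T\|_2+\delta\sqrt t\,\epsilon\|h^\circ\|_1\le\sigma r+\tfrac14\gamma\|h^\circ\|_1.$$
Thus (7) holds. Also $\|Ah^\circ\|_2\le\|Ah\|_2+\sqrt t\|h_T\|_2\le2r$ and $\|h_T\|_2\le r$. Lemma 4 with $\kappa=2$ gives $\|\hat x-x\|_2\le262\sigma+\epsilon\le263\sigma$. ∎

*3) Corollary 1.* In part 1, $\Lambda\ge\log(em/t)/(2a)$, so Theorems 1 and 2(1) match.

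In part 2, $\Lambda\ge d$. For the upper bound we use DeVore's construction [19]. For a prime $p$ and an integer $1\le s<p$, it gives a $p^2\times p^{s+1}$ matrix with unit columns whose pairwise inner products have magnitude at most $s/p$. Choose a prime $p\in[\sqrt n/2,\sqrt n]$ and $s=4a$. Then $s<p$ and $m\le n^a\le p^{4a}$. Keep $m$ columns and append zero rows. The resulting matrix has $\delta\le8a/\sqrt n\le1/(16d)$, so Theorem 2(2) applies.

For $n\le t/2$, the claim about $G_0$ follows from Theorem 1(1) and $G_0\le G$. ∎

### C. Proof of Proposition 1

We use Welch's argument [20]. The Gram matrix of any $t+1$ columns has trace $t+1$ and rank at most $n$. Its squared Frobenius norm is therefore at least $(t+1)^2/n$. So one of these columns, $A_i$, and the set $T$ of the other $t$ indices satisfy $\|A_i'A_T\|_2^2\ge(t-n)/n$. Choose any $\Delta$ of size $d$ outside $T\cup\{i\}$.

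Since $t>n$, the matrix $A_T$ has a null vector. Padded with zeros, it is an eigenvector of $Q$ with eigenvalue $\lambda$. Hence $\lambda\|Q^{-1}\|_2\ge1$. Since $M\preceq I$, the diagonal entries of $A_\Delta'MA_\Delta$ are at most one, so $f_1\ge1$. Substituting in (5) gives the claim. ∎

### D. Proof of Lemmas 1, 2, 3

#### 1) Proof of Lemma 1

The first statement is the projection argument of [6]. Let $P$ be the orthogonal projector onto the row space of $A$. Some $j$ has $\|Pe_j\|_2^2=P_{jj}\le n/m$. The pair $u=e_j$, $v=Pe_j$ has $Au=Av$ and $\|v\|_*\le2\sqrt m\|v\|_2\le2\sqrt n$.

Next, let $|T|\le t$ and $\|h_{T^c}\|_0\le d$, and let $\hat\mu$ be supported on $T$. The signals $\hat\mu\pm h$, with noise vectors $\mp Ah$, give the decoder the same input. Its output is at distance at least $\|h\|_2$ from one of them. Letting $\epsilon$ decrease to $\|h_T\|_2$ in (1) gives
$$\|h\|_2\le g_1\|h_T\|_2+g_2\|Ah\|_2.\tag{9}$$
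For a noise-free gain, this holds without the last term whenever $Ah=0$.

If $n<t$, a null vector supported on $t$ indices gives $g_1\ge1$. If the columns have norm at most one, $h=e_1$ and $T=\{1\}$ give $g_1+g_2\ge1$.

Let $(u,v)$ be as in (3). If $v=0$, then (9) with $h=u$ and $T=\emptyset$ shows that no finite gains exist. So assume $v\ne0$. For any $\bar v$ with $\|\bar v\|_0\le t$, apply (9) with $h=u-\bar v$ and $T=\operatorname{supp}\bar v\setminus\operatorname{supp}u$. This gives
$$\|u\|_2\le(1+g_1)\|\bar v\|_2+g_2\|A(v-\bar v)\|_2.\tag{10}$$

*Noise-free case.* Put $\tau=\|v\|_1/(t-n)$. Consider the polytope of vectors $b$ such that $Ab=Av$ and

- $b_i=v_i$ if $v_i=0$ or $|v_i|>\tau$;
- $0\le\operatorname{sign}(v_i)\,b_i\le\tau$ otherwise.

It contains $v$, and $\|b\|_1$ is affine on it. Let $\bar v$ be a vertex that minimizes $\|b\|_1$. The columns $A_i$ with $0<|\bar v_i|<\tau$ are linearly independent, so there are at most $n$ of them. At most $\|v\|_1/\tau=t-n$ entries have $|\bar v_i|\ge\tau$. Hence $\|\bar v\|_0\le t$. Moreover,
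$$\|\bar v\|_2^2\le\|v\|_2^2+\tau\|v\|_1\le\frac{\|v\|_*^2}{t-n}.$$
By (10) and $g_1\ge1$, we get $\|u\|_2\le2g_1\|v\|_*/\sqrt{t-n}$.

*Noisy case.* Put $\tau=2\|v\|_1/t$. Keep the entries with $|v_i|\ge\tau$. Replace each other entry, independently, by $\tau\operatorname{sign}(v_i)$ with probability $|v_i|/\tau$, and by zero otherwise. The resulting $\bar v$ has mean $v$ and $\mathbb E\|\bar v\|_0\le t/2$. Since $\|A_i\|_2\le1$,
$$\mathbb E\big[\|\bar v\|_2^2+\|A(v-\bar v)\|_2^2\big]\le\|v\|_2^2+2\tau\|v\|_1\le4\|v\|_*^2/t.$$
By Markov's inequality, with probability at least $1/4$ we have $\|\bar v\|_0\le t$ and both norms are at most $4\|v\|_*/\sqrt t$. By (10) and $g_1+g_2\ge1$, we get $\|u\|_2\le8(g_1+g_2)\|v\|_*/\sqrt t$. ∎

#### 2) Proof of Lemma 2

If $k>n$, then $A$ has a null vector with at most $d$ nonzero entries, and $\rho(A)=\infty$. If $k<2^{16}$, the claim follows from $\rho(A)\ge1/(2\sqrt n)$. So assume $2^{16}\le k\le n$. Put
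$$\alpha_+=\frac1{16}\sqrt{\frac{\log k}{n}},\qquad \alpha_-=k^{-1/4}\alpha_+ .$$

*The process.* Let $B=[A,\,-A]$. We update vectors $z\in\mathbb R^{2m}$ and $u\in\mathbb R^m$, starting from $z_i=1/(2m)$ for all $i$ and $u=0$. Each step has a size $\alpha\in[\alpha_-,\alpha_+]$ and changes one zero entry of $u$ to $\pm\alpha$. We stop as soon as $\|u\|_2\ge\alpha_+$.

Before any step, fewer than $\sqrt k$ steps have been made. There are thus at most $2\sqrt k$ steps in all. At every time, the sizes used so far satisfy
$$\sum\alpha^2\le2\alpha_+^2,\qquad \sum\alpha\le(4\sqrt k\,\alpha_+^2)^{1/2}\le\tfrac18.\tag{11}$$
The last inequality uses $n\ge k$ and $\log k\le\sqrt k$. We will maintain
$$Bz=Au,\qquad \tfrac12\le\|z\|_1\le2,\qquad \|z\|_2^2\le\frac{k^{1/4}}{2m}.\tag{12}$$
These hold initially. Assume that they hold now and that the process has not stopped.

*The direction.* Put
$$\tau=\frac{\|z\|_2^2}{\|z\|_1}\le\frac{k^{1/4}}m,\qquad p_i=\frac{|z_i|}{1+|z_i|/\tau}\le\min(|z_i|,\tau).$$
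Under the probability weights $|z_i|/\|z\|_1$, the mean of $|z_i|/\tau$ is one. Jensen's inequality therefore gives $\sum_ip_i\ge\|z\|_1/2\ge1/4$.

Call an index of $B$ *fresh* if the corresponding entry of $u$ is still zero. Fewer than $2\sqrt k$ indices are not fresh. Their total weight is at most $2\sqrt k\,\tau\le2k^{-1/4}\le1/8$. So the fresh indices have total weight at least $1/8$.

Let $\tilde B_i=(B_i,\operatorname{sign}z_i)\in\mathbb R^{n+1}$ and $S=\sum_ip_i\tilde B_i\tilde B_i'$, and let $S^\dagger$ be the pseudoinverse of $S$. Then
$$\sum_ip_i\tilde B_i'S^\dagger\tilde B_i=\operatorname{rank}S\le2n.$$
Hence some fresh $j$ with $p_j>0$ has $\tilde B_j'S^\dagger\tilde B_j\le16n$. Define
$$f_i=p_i\tilde B_i'S^\dagger\tilde B_j .$$
Since $\tilde B_j$ lies in the range of $S$, we have $\sum_if_i\tilde B_i=\tilde B_j$. Also $\sum_{p_i>0}f_i^2/p_i=\tilde B_j'S^\dagger\tilde B_j$. Thus $f$ vanishes wherever $z$ does, and
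$$Bf=B_j,\qquad \Big|\sum_i\operatorname{sign}(z_i)f_i\Big|=1,\qquad \sum_{z_i\ne0}\frac{f_i^2}{|z_i|}\le16n,\qquad \|f\|_2^2\le16n\tau\le32n\|z\|_2^2.\tag{13}$$

*The step size.* Let $E(\alpha)=\sum_i(\alpha|f_i|-|z_i|)_+$. Integrating each term gives
$$\int_0^\infty\frac{E(\alpha)}{\alpha^2}\,\frac{d\alpha}\alpha=\frac12\sum_{z_i\ne0}\frac{f_i^2}{|z_i|}\le8n.$$
The interval $[\alpha_-,\alpha_+]$ has measure $\frac14\log k$ under $d\alpha/\alpha$. So it contains an $\alpha$ with
$$E(\alpha)\le\frac{32n\alpha^2}{\log k}.\tag{14}$$

*The update.* Choose $\xi\in\{-1,1\}$ with $\xi\langle z,f\rangle\le0$, and put $z^+=z+\xi\alpha f$. Then $Bz^+=Bz+\xi\alpha B_j$. We preserve $Bz=Au$ by setting the entry of $u$ that corresponds to $j$ to $\alpha$ or $-\alpha$.

By (13), $\|z^+\|_2^2\le(1+32n\alpha^2)\|z\|_2^2$. Multiplying over all steps so far and using (11),
$$\|z^+\|_2^2\le\frac{e^{64n\alpha_+^2}}{2m}=\frac{k^{1/4}}{2m}.$$
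With $s_i=\operatorname{sign}z_i$, we have the identity
$$|z_i^+|=|z_i|+\xi\alpha s_if_i+2(-\xi\alpha s_if_i-|z_i|)_+ .$$
Summing over $i$ and using (13),
$$-\alpha\le\|z^+\|_1-\|z\|_1\le\alpha+2E(\alpha).$$
Summing over all steps so far and using (11) and (14),
$$\frac78\le\|z^+\|_1\le\frac98+\frac{128n\alpha_+^2}{\log k}=\frac{13}8.$$
So (12) is preserved.

*Conclusion.* When the process stops, put $v_i=z_i-z_{m+i}$. Then $Av=Au$, $\|v\|_1\le2$ and $t\|v\|_2^2\le tk^{1/4}/m\le1$. Thus $\|v\|_*\le3$. Since $\|u\|_0\le2\sqrt k\le d$ and $\|u\|_2\ge\alpha_+$, we get $\rho(A)\ge\alpha_+/3$. ∎

#### 3) Proof of Lemma 3

The quantity $\rho(A)$ depends only on the null space of $A$, and it is infinite if $A=0$. Deleting dependent rows strengthens the claimed bound, so we may assume that $A$ has rank $n$. Define a norm on $\mathbb R^n$ by
$$|y|_A=\min\{\|v\|_*:\ Av=y\}.$$

*A stable distribution on the columns.* For a nonnegative vector $p\in\mathbb R^m$ let $S_p=\sum_ip_iA_iA_i'$. Put
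$$S_0=\frac1mAA',\qquad \theta=k^{-2},\qquad W_p=S_p+\theta S_0,\qquad D=2k^2(1+2k)^k.$$
Let $p$ minimize the continuous function
$$\Phi(p)=\log\det W_p+\frac{\theta n}{\log D}\log\|p\|_\infty$$
over probability vectors. We have $W_p\succeq\theta S_0$, while the uniform distribution has $W=(1+\theta)S_0$. Comparing the two values of $\Phi$ gives
$$\log(m\|p\|_\infty)\le k^2\log(1+k^2)\log D=O(k^3\log^2k).$$
If $C_0$ is large enough, the hypothesis therefore implies
$$D\|p\|_\infty\le\frac1{k^2t}.\tag{15}$$
Multiplying $A$ on the left by an invertible matrix changes $\Phi$ only by a constant. So we may assume $W_p=I$. In particular, $S_p\preceq I$ and $\theta S_0\preceq I$.

Let $n_1=\operatorname{tr}S_p\le n$ and $J=\{i:\|A_i\|_2^2\le n_1+\theta n\}$. By Markov's inequality, $p(J)\ge\theta/2$. Let $\pi$ be $p$ conditioned on $J$. Call a probability vector $\nu$ *admissible* if $\nu\le(1+2k)^k\pi$ entrywise. Such a $\nu$ is supported on $J$ and satisfies
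$$\|\nu\|_\infty\le D\|p\|_\infty\le\frac1{k^2t}.\tag{16}$$

We claim that every admissible $\nu$ satisfies
$$\mathbb E_{j\sim p}\,|(S_\nu-I)A_j|_A\le\frac{10\sqrt n}k.\tag{17}$$
Since $\nu$ is supported on $J$, we have $\operatorname{tr}W_\nu\le(1+\theta)n$. Since $\Phi(\nu)\ge\Phi(p)$, (16) gives $\log\det W_\nu\ge-\theta n$. For $s>0$,
$$s-1-\log s\ge(\sqrt s-1)^2\ge\frac{(s-1)^2}{2(s+1)}.$$
Summing over the eigenvalues of $W_\nu$,
$$\|(W_\nu+I)^{-1/2}(W_\nu-I)\|_F^2\le4\theta n.\tag{18}$$

Put $q_i=\nu_i+p_i+2\theta/m$. Then $S_q=W_\nu+I$, $\|q\|_1\le4$ and $t\|q\|_\infty\le4$. For any $y$, the vector with entries $v_i=q_iA_i'S_q^{-1}y$ satisfies $Av=y$ and $\sum_iv_i^2/q_i=y'S_q^{-1}y$. By Cauchy–Schwarz,
$$|y|_A\le4\|(W_\nu+I)^{-1/2}y\|_2.$$
With (18) and $S_p\preceq I$, this gives $\mathbb E_{j\sim p}|(W_\nu-I)A_j|_A\le8\sqrt{\theta n}$.

Next, $v=\theta A'A_j/m$ satisfies $Av=\theta S_0A_j$ and
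$$\|v\|_*\le2\sqrt m\|v\|_2\le2\sqrt\theta\,\|A_j\|_2 .$$
Hence $\mathbb E_{j\sim p}|\theta S_0A_j|_A\le2\sqrt{\theta n}$. Since $S_\nu=W_\nu-\theta S_0$, (17) follows.

*The product.* Draw indices $j_1,\dots,j_k$ from $p$ and uniform signs $\xi_1,\dots,\xi_k$, all independently. Define vectors in $\mathbb R^m$ by
$$\phi_l(i)=\frac{\xi_lA_i'A_{j_l}}{\sqrt{2n}},\qquad \psi_l(i)=\phi_l(i)\,\mathbf 1\{|\phi_l(i)|\le k\}.$$
For $i\in J$ we have $\mathbb E\phi_l(i)^2=A_i'S_pA_i/(2n)\le1$ and $\mathbb E\psi_l(i)=0$. With entrywise products, put
$$R_l=\pi\prod_{s\le l}(1+|\psi_s|+\psi_s)\prod_{s>l}(1+|\psi_s|),\qquad 0\le l\le k,$$
$$\omega_l=\pi\prod_{s<l}(1+|\psi_s|+\psi_s)\prod_{s>l}(1+|\psi_s|),\qquad 1\le l\le k.$$
Then $R_l-R_{l-1}=\omega_l\psi_l$, and $\omega_l$ is independent of $(j_l,\xi_l)$.

Every factor lies in $[1,1+2k]$. So each $R_l$ and each $\omega_l$ becomes admissible after division by its $\ell_1$ norm. Write $Z_l=\|\omega_l\|_1$ and $\nu_l=\omega_l/Z_l$.

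At $i\in J$, every factor has the same mean $F_i=1+\mathbb E|\psi_1(i)|\in[1,2]$. Hence, with $Z=\sum_i\pi_iF_i^{k-1}$,
$$\mathbb EZ_l=Z,\qquad \mathbb E\|R_l\|_1\le2Z.$$

Define
$$u=\frac1{\sqrt{2n}}\sum_{l=1}^k\xi_lZ_le_{j_l}.$$
Since $A(\omega_l\phi_l)=\xi_lZ_lS_{\nu_l}A_{j_l}/\sqrt{2n}$, telescoping gives
$$Au=A(R_k-R_0)+\sum_lA\big(\omega_l(\phi_l-\psi_l)\big)+\sum_l\frac{\xi_lZ_l}{\sqrt{2n}}(I-S_{\nu_l})A_{j_l}.\tag{19}$$
We bound the expected norm $|\cdot|_A$ of each of the three terms.

- By (16), $\|R_l\|_*\le2\|R_l\|_1$. The first term therefore contributes at most $8Z$.
- Condition on $\omega_l$. Since $|\phi_l-\psi_l|\le\phi_l^2/k$, the expected $\ell_1$ norm of $\omega_l(\phi_l-\psi_l)$ is at most $Z_l/k$. Its expected $\ell_2$ norm is at most $\|\omega_l\|_2\le Z_l/(k\sqrt t)$, by (16). The second term contributes at most $2Z$.
- Condition on $\omega_l$ and apply (17). The third term contributes at most $10Z/\sqrt2<8Z$.

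Thus $\mathbb E|Au|_A\le18Z$.

Given all the other draws, $j_l$ differs from the other indices with probability at least $1-k\|p\|_\infty\ge1/2$. Therefore
$$\mathbb E\|u\|_1\ge\frac{kZ}{2\sqrt{2n}}>\frac k{51\sqrt n}\,\mathbb E|Au|_A .$$
So some outcome has $\|u\|_1>k|Au|_A/(51\sqrt n)$. For this outcome, $1\le\|u\|_0\le k\le d$ and $\|u\|_2\ge\|u\|_1/\sqrt k$. This proves the lemma. ∎
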